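# Two-way $L_1$ controlled tabular adjustment has no constant-factor approximation unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Controlled tabular adjustment (CTA) replaces a confidential table by the nearest safe one. We prove that, unless P = NP, no polynomial-time method solves $L_1$-CTA within any constant factor, and no polynomial-time relaxation bounds it within one. This holds for a single additive two-way table with symmetric nonnegative protection levels and no cell bounds. The table may have general positive weights, or unit weights with structural zeros and fixed totals. Unless NP has quasi-polynomial algorithms, the factor $(\log n)^{1/3-\varepsilon}$ is also out of reach for tables of $n$ cells. The proof shows that the standard model can simulate two of its extensions, non-additive tables and negative protection levels. Without any complexity assumption, we show that the linear relaxation protecting each sensitive cell separately can have a gap of order $\log n/\log\log n$. In the same symmetric, unbounded two-way setting, this relaxation can be rounded within a factor $O(\log n)$.

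*MSC:* 90C11, 90C35, 68Q17, 62Q05

*Keywords:* Statistical disclosure control, controlled tabular adjustment, mixed integer linear optimization, hardness of approximation, integrality gap, nowhere-zero flows

## 1. Introduction

A statistical table can only be released once its sensitive cells are protected. Controlled tabular adjustment (CTA), due to Dandekar and Cox (2002) and Castro (2006), publishes the nearest additive table in which every sensitive cell has moved up or down by at least its protection level. With the $L_1$ distance this is a mixed integer linear problem, whose binary variables are the directions of the moves.

Castro (2011) extended CTA to non-additive tables and negative protection levels, and compared eight formulations. On several real instances commercial solvers stopped with large optimality gaps, and that paper left open the search for a method that handles all instances. Decompositions and heuristics have been developed for this purpose (Castro and Baena (2008), Glover et al. (2008), González and Castro (2011)). Two questions underlie this work. Is there an efficient method that is always within a fixed factor of the optimum? Is there a tractable relaxation with the same property?

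For two-way tables without cell bounds there are reasons to expect positive answers. The deviations form a circulation in a network, and feasibility is easy to decide. The NP-completeness of undirected flow with lower bounds (Itai (1978)) relies on upper bounds, so it does not apply. If all protection levels equal 1, the 6-flow theorem of Seymour (1981) gives a factor 5. For the integer version of that case, Chandrasekaran, Liu and Ravi (2025) proved NP-hardness and gave a 3-approximation. We know of no published superconstant lower bound for general levels.

We show that both answers are negative unless P = NP. The results concern two-way tables of $n$ cells with symmetric nonnegative levels and no bounds. The lower bounds hold with general positive weights, and also with unit weights when totals are fixed and structural zeros are allowed.

- The optimal value is NP-hard to approximate within any constant. It cannot be approximated in polynomial time within $(\log n)^{1/3-\varepsilon}$ unless NP has quasi-polynomial algorithms (Theorem 1). This is the main result.
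- The linear relaxation that protects each sensitive cell separately can be too small by a factor $\Omega(\log n/\log\log n)$ (Theorem 2). This relaxation is at least as strong as those of the eight formulations.
- Standard network tools round that relaxation within $O(\log n)$ (Proposition 5). We include this to show that Theorem 2 is sharp up to $\log\log n$, and that only the exponent in Theorem 1 is left open.

The proof starts from the two extensions of Castro (2011). Negative protection levels can exclude arbitrary intervals of deviations, which is enough to encode satisfiability. They can be imitated in a non-additive table, and non-additivity can be imitated by passing an auxiliary flow through an additive one. The obstacle is that a solver is free to distort this flow. We therefore nest the construction $K$ times. The undistorted flow is paid for once, whereas distortions are paid for at each of the $K$ levels.

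The nesting is the edge substitution that defines diamond graphs (Gupta et al. (2004)). Accumulating a small loss over the scales of such graphs is a known idea in metric embedding; see Lee and Raghavendra (2010).

The paper is organized as follows. Section 2 states the model and relates tables to networks. Sections 3 and 4 simulate non-additive tables and negative protection levels. Section 5 derives the approximability results.

## 2. The standard CTA model on networks

Consider a table $a\in\mathbb R^n$ satisfying the linear relations $Aa=b$, with cell weights $w$. We take the lower and upper protection levels of cell $i$ to have a common value $p_i\ge0$. The set of sensitive cells is $\mathcal S=\{i:p_i>0\}$. A vector of deviations $z$ is *safe* if $|z_i|\ge p_i$ for all $i$, and its cost is $w(z)=\sum_i w_i|z_i|$. Without cell bounds, CTA is the problem

$$
\mathrm{OPT}=\min\{w(z):\ Az=0,\ z\text{ safe}\}. \tag{1}
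$$

If each sensitive cell may be protected by its own deviation vector, we obtain the linear program

$$
\begin{array}{rll}
\mathrm{LP}=\min & \sum_i w_ix_i\\
\text{subject to} & Az^h=0,\quad z^h_h=p_h,\quad -x\le z^h\le x & h\in\mathcal S\\
& x\ge 0 .
\end{array} \tag{2}
$$

This is a symmetric form of the partial cell suppression problem of Fischetti and Salazar-González (2003). A solution $z$ of (1) gives the solution $x=|z|$, $z^h=(p_h/z_h)z$ of (2). Every solution of (2) has $x\ge p$. Hence

$$\sum_i w_ip_i\le \mathrm{LP}\le\mathrm{OPT}.$$

When the cell bounds are inactive, the continuous relaxations of the models of Castro (2011) have value at most $\sum_iw_ip_i$. In the notation of that paper, take $y=1/2$ and $z^+=z^-=p/2$.

A *network* is a directed multigraph, without loops or isolated nodes, whose arcs have nonnegative weights and levels. Flows may be negative. Taking $A$ as the node–arc incidence matrix, (1) asks for a cheapest safe circulation. A two-way table is a network in which rows and columns are nodes and cells are arcs, with two further nodes for the totals (Cox (1995)). Fixing a cell deletes its arc.

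We use two classes of two-way tables:

- In a *sparse unit* table, the totals and some inner cells (the structural zeros) are fixed. All other cells have weight 1.
- In a *complete* table, every cell, including the totals, can be adjusted and has a positive weight.

The next proposition allows us to work with networks from now on.

**Proposition 1** *Let $G$ be a network with $n_0$ arcs, integer levels, and integer weights at most $W$. Let $B$ and $U$ be positive integers, and put $\Lambda=n_0B$. In time polynomial in $n_0$, $W$, $B$ and $\log U$ one can build a table $\mathcal T$, of either class, such that:*

*(i) $\mathrm{OPT}(\mathcal T)\ge\Lambda\min\{\mathrm{OPT}(G),U\}$;*

*(ii) a solution of (1) or (2) for $G$, with cost $C$ and entries at most $B$ in absolute value, gives a solution of the same problem for $\mathcal T$ with cost at most $2\Lambda(C+1)$.*

**Proof** Replace each arc $e$ by a path of $2(1+\Lambda w_e)$ edges. The result is a simple bipartite graph with all original nodes on one side. Take the two sides as rows and columns, and the edges as cells of weight 1. Give the first cell of the path of $e$ the level $p_e$, and all other cells the level 0. Fix the remaining cells and the totals.

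The additive deviations of this sparse unit table correspond to the circulations $z$ of $G$, with $z_e$ alternating in sign along the path of $e$. Their cost is $2\Lambda w(z)+2\sum_e|z_e|$. The same formula applies to the vector $x$ in (2). This proves (ii), and shows that the optimum is at least $2\Lambda\,\mathrm{OPT}(G)$.

For a complete table, release the fixed cells and totals and give them weight $2\Lambda U$. Statement (ii) is unaffected. In a safe circulation of cost $C<\Lambda U$, the absolute deviations of the released cells add up to less than $1/2$. Decompose the circulation into cycles that agree with it in sign, and discard those that use a released cell.

No absolute deviation increases, and each decreases by less than $1/2$. Since the levels are integers, twice the remaining circulation is safe for the sparse unit table. Thus $2C\ge2\Lambda\,\mathrm{OPT}(G)$, which proves (i). □

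## 3. Simulating non-additive tables

In a non-additive table the deviations satisfy $Az=b-Aa$, so some nodes have supplies or demands. We split these into units and allow the size of each unit to vary.

A *core* $H$ is a network with weights $c$, integer levels $p$, and $2m$ *ports*, of which $m$ are inlets and $m$ are outlets. Each port is located at a node, and a node may have several ports. Given $u\in\mathbb R^{2m}$, a *$u$-flow* is a vector $z$ on the arcs such that, at every node $v$,

$$
\text{outflow}-\text{inflow}=\sum_{\text{inlets }j\text{ at }v}u_j-\sum_{\text{outlets }j\text{ at }v}u_j .
$$

Let $\langle\cdot\rangle$ denote the average over the $2m$ ports. Summing over the nodes shows that, for a $u$-flow, the inlets and the outlets both have average $\langle u\rangle$. The non-additive instance to be simulated is the case $u=\mathbf 1$.

### 3.1. The nested network

We define networks $P_0,P_1,\dots$, each with a source and a sink. The network $P_0$ is a single *base arc* of weight 1 and level 0. The network $P_{k+1}$ consists of a new source, a new sink, and:

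- one copy of $H$, with levels $m^kp$ and weights $2^{k+1}m\,c$;
- for each inlet, a copy of $P_k$ leading from the source to the node of that inlet;
- for each outlet, a copy of $P_k$ leading from the node of that outlet to the sink.

Thus $P_k$ has $(2m)^k$ base arcs, and at most $(2m)^k(1+|H|)$ arcs in all, where $|H|$ is the number of arcs of $H$.

Let $(2m)^kV_k(t)$ be the infimum of the costs of safe source–sink flows of value $m^kt$ in $P_k$. Then $V_0(t)=|t|$. A flow in $P_{k+1}$ sends some value $m^ku_j$ through the copy of $P_k$ at port $j$. On the copy of $H$ it equals $m^kz$ for a $u$-flow $z$, and its total value is $m^{k+1}\langle u\rangle$. Therefore

$$
V_{k+1}(t)=\inf\big\{\langle V_k(u)\rangle+c(z):\ z\text{ is a safe }u\text{-flow},\ \langle u\rangle=t\big\}. \tag{3}
$$

Let $G_K$ be $P_K$ with an extra arc from the sink to the source, of weight and level 0. This is an instance of the standard model, and

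$$\mathrm{OPT}(G_K)=(2m)^K\inf_tV_K(t).$$

Given a $\mathbf 1$-flow $z^\circ$ of $H$, we can put flow 1 on every base arc and the scaled vector $m^jz^\circ$ on every copy of $H$ that has levels $m^jp$. We call this the *uniform flow* in $P_k$. It has value $m^k$ and cost

$$
(2m)^k\big(1+k\,c(z^\circ)\big), \tag{4}
$$

and it is safe whenever $z^\circ$ is.

### 3.2. The cost of distortion

Let $0<\eta\le1$ and $T,\gamma>0$. The core is *$(\eta,T,\gamma)$-rigid* if every safe $u$-flow $z$, with $t=\langle u\rangle$, satisfies at least one of

$$
\begin{aligned}
\langle|u-t|\rangle&\ge\eta\,(1+|t|), &&\text{(5a)}\\
\langle|u|\,\mathbb 1_{\{|u|>T\}}\rangle&\ge\eta, &&\text{(5b)}\\
c(z)&\ge\gamma. &&\text{(5c)}
\end{aligned}
$$

That is, the ports are used unevenly, or some are overloaded, or the flow in the core is expensive. The first two alternatives need not increase $\langle|u|\rangle$, so they may be free at a single level. The next result shows that they are not free when repeated.

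**Proposition 2** *Let $H$ be $(\eta,T,\gamma)$-rigid, and put $\kappa=\min\{\eta^2/8,\gamma\}$. If $4\kappa K\le T$, then*

$$\mathrm{OPT}(G_K)\ge\kappa K\,(2m)^K .$$

**Proof** Let $g(t)=|t|-\ln(1+|t|)$. This function is twice continuously differentiable, with $g''(t)=(1+|t|)^{-2}$ and $0\le g(t)\le|t|$. For real $v$ and $t$, with $d=|v-t|$, Taylor's formula gives

$$
g(v)-g(t)-g'(t)(v-t)\ \ge\ \int_0^d\frac{d-r}{(1+|t|+r)^2}\,dr\ =\ g\Big(\frac d{1+|t|}\Big).
$$

Take $v=u_j$ and $t=\langle u\rangle$, and average over the ports. The linear term vanishes, and Jensen's inequality yields

$$
\langle g(u)\rangle\ \ge\ g(t)+g\Big(\frac{\langle|u-t|\rangle}{1+|t|}\Big). \tag{6}
$$

By (3) and induction, $V_k(t)\ge|t|$ for all $k$ and $t$. We now prove, also by induction, that

$$
V_k(t)\ge\kappa k+\tfrac12g(t)\qquad\text{for all }t\in\mathbb R,\ 0\le k\le K. \tag{7}
$$

This is clear for $k=0$. Suppose it holds for some $k<K$. If $|v|>T$, then $\kappa k\le|v|/4$, and so

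$$V_k(v)\ge|v|\ge\kappa k+\tfrac12g(v)+\tfrac14|v|.$$

Use this bound at the ports with $|u_j|>T$, and (7) at the others. By (6), every safe $u$-flow $z$ with $\langle u\rangle=t$ satisfies

$$
\langle V_k(u)\rangle+c(z)\ \ge\ \kappa k+\tfrac12g(t)+\tfrac12\,g\Big(\frac{\langle|u-t|\rangle}{1+|t|}\Big)+\tfrac14\big\langle|u|\mathbb 1_{\{|u|>T\}}\big\rangle+c(z).
$$

The last three terms are nonnegative. By rigidity, the first is at least $g(\eta)/2$, or the second is at least $\eta/4$, or the third is at least $\gamma$. Since $g(\eta)=\int_0^\eta\frac{r}{1+r}dr\ge\eta^2/4$, each of these three values is at least $\kappa$. By (3), inequality (7) holds for $k+1$. The case $k=K$ proves the proposition. □

## 4. Simulating negative protection levels

### 4.1. A flow encoding of satisfiability

A *3CNF-5 formula* has three distinct variables in each clause, and each variable occurs in exactly five clauses. We use the following form of the PCP theorem (Feige (1998)). There is a constant $\varepsilon_0\in(0,1)$ such that it is NP-hard to distinguish satisfiable 3CNF-5 formulas from those in which every assignment violates at least a fraction $\varepsilon_0$ of the clauses. We call formulas of the second kind *far from satisfiable*.

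Given a 3CNF-5 formula with $M$ clauses, build a digraph $\Gamma$ with a root, a node for each variable and a node for each clause. Each arc $e$ has a set $D_e\subseteq\{0,\dots,20\}$ of permitted values:

- If $X$ is the $q$-th variable of a clause, $q\in\{1,2,3\}$, there is an arc from $X$ to that clause with $D_e=\{0,2^{q-1}\}$.
- There is an arc from the root to each variable $X$ with $D_e=\{0,S_X\}$. Here $S_X$ is the sum of the nonzero permitted values of the five arcs leaving $X$.
- There is an arc from each clause to the root. Its set $D_e$ consists of the numbers $\xi_1+2\xi_2+4\xi_3$ for the seven assignments $\xi\in\{0,1\}^3$ that satisfy the clause.

The digraph has $\ell\le5M$ arcs. Every node other than the root meets at most six of them.

**Proposition 3** *(i) If the formula is satisfiable, $\Gamma$ has a circulation $d$ with $d_e\in D_e$ for all $e$.*

*(ii) Suppose the formula is far from satisfiable. Let values $d_e\in D_e$ be given on a set $F$ of arcs, and let flow be conserved at every non-root node whose arcs all lie in $F$. Then at least $\varepsilon_0\ell/25$ arcs lie outside $F$.*

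**Proof** (i) Take a satisfying assignment. Use the nonzero values on the arcs at true variables and zero on the arcs at false ones. Each clause then receives a value that it is permitted to return to the root.

(ii) If all six arcs at a variable lie in $F$, conservation forces them to be all zero or all nonzero. Set the variable false or true accordingly, and set the other variables arbitrarily. A clause is satisfied if its arc to the root and all arcs at its three variables lie in $F$. Each arc outside $F$ breaks this condition for at most five clauses. So there are at least $\varepsilon_0M/5\ge\varepsilon_0\ell/25$ such arcs. □

When protection levels may be negative, a cell can exclude any bounded open interval of deviations. A few cells in series can then exclude $(-L,L)\setminus D_e$ for any $L$. If the formula is unsatisfiable, every safe circulation has a deviation of size at least $L$. In model (1) all excluded intervals are centred at zero, and we use ports to shift them.

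### 4.2. Ramps

For a positive integer $L$, a *ramp* is a directed path with arcs $r_{-L},\dots,r_L$. It has $L$ inlets at its first node, $L$ inlets at its last node, and one outlet at each of its $2L$ interior nodes.

Consider a $u$-flow in a core containing a ramp whose interior nodes meet no other arcs. Let $\sigma$ be the flow entering the first node from the rest of the core, and $\sigma'$ the flow leaving the last node. For a real number $t$, put $\Delta=\sum_j|u_j-t|$, where the sum is over the $4L$ ports of the ramp. The arc $r_\theta$ is preceded by $L$ inlets and $L+\theta$ outlets. Therefore

$$
|z(r_\theta)-(\sigma-\theta t)|\le\Delta\quad(-L\le\theta\le L),\qquad\qquad|\sigma'-\sigma|\le\Delta. \tag{8}
$$

Also, $z(r_\theta)-z(r_{\theta+1})$ is the value $u_j$ of a single outlet. A safe flow can thus change sign along the ramp only where the levels are small or an outlet carries a large flow.

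### 4.3. The core of a formula

Let $R$ be a positive integer, and put

$$
Q=50R,\qquad L=RQ,\qquad K=R^3,\qquad c_0=\frac1{20\,Q\,\ell K},\qquad\alpha=\frac{\varepsilon_0}{75}. \tag{9}
$$

Replace each arc $e$ of $\Gamma$ by an entry arc, a ramp and an exit arc, in series. In this ramp, give $r_\theta$ the level

$$\min_{d\in D_e}|\theta-Qd| .$$

Entry and exit arcs have level 0. Entry arcs have weight $c_0$, and all other arcs have weight 0. This defines a core $H$ with $2m=4L\ell$ ports.

**Proposition 4** *(i) If the formula is satisfiable, $H$ has a safe integer $\mathbf 1$-flow $z^\circ$ with $c(z^\circ)\le1/K$ and entries at most $20Q+L$ in absolute value.*

*(ii) If the formula is far from satisfiable, $H$ is $(\eta,R,\gamma)$-rigid with*

$$\eta=\frac{\alpha}{200R},\qquad\gamma=\frac{\alpha}{160R^2}.$$

**Proof** (i) Take $d$ from Proposition 3(i). Put $Qd_e$ on the entry and exit arcs of $e$, and $Qd_e-\theta$ on $r_\theta$. This is a safe $\mathbf 1$-flow of cost at most $20Q\ell c_0=1/K$.

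(ii) Let $z$ be a safe $u$-flow and $t=\langle u\rangle$. Changing the signs of both $z$ and $u$ if necessary, assume $t\ge0$. Write $\sigma_e$, $\sigma'_e$ and $\Delta_e$ for the quantities in (8) for the ramp of $e$. Call $e$ *good* if

$$
\Delta_e\le R(1+t),\qquad|u_j|\le R\ \text{ at every port of its ramp},\qquad|\sigma_e|\le L/8. \tag{10}
$$

We first assign a permitted value to each good arc $e$. The level of $r_{-L}$ is at least $L$, because the elements of $D_e$ are nonnegative. By (8), (10) and $R\le L/8$,

$$
L\le|z(r_{-L})|\le \frac L8+Lt+\frac L8(1+t).
$$

Hence $t\ge2/3$. It follows that

$$
R\le\tfrac32Rt,\qquad\Delta_e\le\tfrac52Rt\le\tfrac1{20}Lt,\qquad|\sigma_e|\le\tfrac3{16}Lt .
$$

Now (8) gives $z(r_{-L})>0>z(r_L)$. Choose $\theta$ with $z(r_\theta)\ge0>z(r_{\theta+1})$. These two flows differ by the value of one outlet, so $0\le z(r_\theta)\le R$. Since $z$ is safe, there is $d_e\in D_e$ with $|\theta-Qd_e|\le R$. Using (8) again,

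$$
|\sigma_e-Qt\,d_e|\le z(r_\theta)+\Delta_e+t\,|\theta-Qd_e|\le5Rt,\qquad|\sigma'_e-Qt\,d_e|\le\tfrac{15}2Rt. \tag{11}
$$

Next consider a non-root node of $\Gamma$ whose arcs are all good. It has no ports, so $z$ is conserved there. It meets at most six arcs, so by (11) the imbalance of $d$ at this node is at most $45Rt/(Qt)<1$ in absolute value. The imbalance is an integer, and is therefore zero.

By Proposition 3(ii), at least $\varepsilon_0\ell/25=3\alpha\ell$ arcs are not good. So at least $\alpha\ell$ arcs violate the same condition in (10).

- If it is the first condition, then $\langle|u-t|\rangle\ge\alpha\ell R(1+t)/(4L\ell)=\eta(1+t)$.
- If it is the second, then $\langle|u|\mathbb 1_{\{|u|>R\}}\rangle\ge\alpha\ell R/(4L\ell)=\eta$.
- If it is the third, then $c(z)\ge\alpha\ell c_0L/8=\gamma$.

These are the three alternatives (5a)–(5c). □

## 5. Approximability results

### 5.1. Hardness of approximation

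An algorithm *estimates OPT within* $\rho$ if it returns a number between $\mathrm{OPT}$ and $\rho\,\mathrm{OPT}$. Any algorithm that finds a safe additive table of cost at most $\rho\,\mathrm{OPT}$ does so. All algorithms below are deterministic.

**Theorem 1** *Consider problem (1) on two-way tables of $n$ cells, restricted either to sparse unit tables or to complete tables.*

*(i) For every constant $\rho$, estimating OPT within $\rho$ is NP-hard.*

*(ii) For every $\varepsilon\in(0,1/3)$, no polynomial-time algorithm estimates OPT within $(\log n)^{1/3-\varepsilon}$, unless every problem in NP can be solved in time $2^{(\log N)^{O(1)}}$ on inputs of length $N$.*

*(iii) Suppose that, for some $\beta>0$, 3SAT on inputs of length $N$ cannot be solved in time $O(2^{N^\beta})$. Then there is $c_\beta>0$ such that no polynomial-time algorithm estimates OPT within $c_\beta(\log n/\log\log n)^{1/3}$ for all large $n$.*

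**Proof** Given a 3CNF-5 formula with $M$ clauses and an integer $R$, build the core of Section 4.3 and the network $G_K$, with $K=R^3$.

If the formula is satisfiable, Proposition 4(i) and (4) give a safe circulation of cost at most $2(2m)^K$. Its entries are at most $B=m^K(20Q+L)$ in absolute value.

If the formula is far from satisfiable, we apply Proposition 2 with the parameters of Proposition 4(ii). They give

$$\kappa=\delta/R^2,\qquad\text{where }\delta=\alpha^2/320000 .$$

The hypothesis $4\kappa K=4\delta R\le R$ holds, so $\mathrm{OPT}(G_K)\ge\delta R\,(2m)^K$.

Multiply all weights by $1/c_0$, which makes them integers, and put $Z=(2m)^K/c_0$. Proposition 1, with $U=RZ$, gives a table $\mathcal T$ of the desired class such that

$$
\begin{aligned}
\mathrm{OPT}(\mathcal T)&\le6\,\Lambda Z&&\text{if the formula is satisfiable},\\
\mathrm{OPT}(\mathcal T)&\ge\delta R\,\Lambda Z&&\text{if it is far from satisfiable}.
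\end{aligned}
$$

An estimate within any factor below $\delta R/6$ distinguishes the two cases. The number of arcs of $G_K$, its weights, $B$ and $U$ are all $(MR)^{O(R^3)}$. The construction time has the same bound, and

$$
\log n=O\big(R^3\log(MR)\big). \tag{12}
$$

It remains to choose $R$.

(i) Take a constant $R>6\rho/\delta$. The reduction is then polynomial.

(ii) Take $R=\lceil(\log M)^{1/\varepsilon}\rceil$. By (12), $\log n=O(R^{3+\varepsilon})$. Since $(3+\varepsilon)(1/3-\varepsilon)<1$, we have $(\log n)^{1/3-\varepsilon}=o(R)$. The reduction and the supposed algorithm together run in time $2^{(\log M)^{O(1)}}$.

(iii) Reduce a 3SAT instance of length $N$ to a 3CNF-5 formula with $M=N^{O(1)}$ clauses, and take $R=\lceil N^{\beta/4}\rceil$. By (12), $\log n=O(R^3\log R)$, so $\log n/\log\log n=O(R^3)$, with constants depending only on $\beta$. If $c_\beta$ is small enough, the supposed algorithm distinguishes the two cases. The total time is $2^{O(N^{3\beta/4}\log N)}=O(2^{N^\beta})$, a contradiction. □

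A lower bound that is always within a factor $\rho$ of OPT becomes an estimate when multiplied by $\rho$. This answers the question about formulations.

**Corollary 1** *Unless P = NP, no lower bound computable in polynomial time is within a constant factor of OPT on either class of tables. In particular, no mixed integer linear formulation of (1) that can be generated in polynomial time has a bounded integrality gap.*

Restrictions that preserve the solution built for satisfiable formulas can only increase the optimum in the other case. Theorem 1 therefore remains valid if deviations must be integers. It also remains valid if adjusted cells must be nonnegative, since the adjustable cells can be given large values.

It holds as well for the usual weights $w_i=1/a_i$, with fixed totals and no structural zeros. To see this, fix the totals of the complete table and take large inner values inversely proportional to the weights.

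### 5.2. The gap of the linear relaxation

For the relaxation (2), a single ramp gives a stronger bound with no complexity assumption.

**Theorem 2** *Each of the two classes contains arbitrarily large tables with*

$$\mathrm{OPT}/\mathrm{LP}=\Omega(\log n/\log\log n).$$

**Proof** Let $K\ge2$ and $L=K$. Let $H$ be one ramp, with weight 0 and level $L$ on every arc. Then $2m=4L$, and $\sigma=\sigma'=0$ in (8).

We claim that $H$ is $(1/16,L,1)$-rigid. Take a safe $u$-flow with $t=\langle u\rangle$ that violates (5a), so that $\Delta<L(1+|t|)/4$. By (8), safety of $r_{-L}$ gives $L\le L|t|+\Delta$. Hence $|t|>3/5$ and $\Delta<\frac23L|t|$.

By (8) again, the flows on $r_{-L}$ and $r_L$ have opposite signs. So some two consecutive arcs have flows of opposite signs, each at least $L$ in absolute value. The outlet between them has $|u_j|\ge2L$, and the left side of (5b) is at least $1/2$. This proves the claim. Proposition 2 now gives

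$$\mathrm{OPT}(G_K)\ge2^{-11}K\,(4K)^K .$$

For the relaxation, use the uniform flows defined by the $\mathbf 1$-flow $z^\circ(r_\theta)=-\theta$. They need not be safe. Consider a sensitive arc in a copy of $H$ with level $m^kL$.

Send the uniform flow through each of the $L$ copies of $P_k$ at the first node of this ramp. Carry the total $m^kL$ along the whole ramp. Return it by the reversed uniform flows through the $L$ copies of $P_k$ at the last node.

This circulation equals the level on the chosen arc. In absolute value it is at most 1 on every base arc and at most $m^K$ on every other arc. Thus (2) has the solution with $x=1$ on base arcs and $x=m^K$ elsewhere. Only base arcs have positive weight, so its cost is $(4K)^K$.

Apply Proposition 1 with $B=m^K$ and $U=K(4K)^K$. The resulting table has $\mathrm{OPT}/\mathrm{LP}\ge2^{-13}K$ and $n=K^{O(K)}$ cells. Hence $K=\Omega(\log n/\log\log n)$. □

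### 5.3. A logarithmic upper bound

We use two published results, in both of which arc directions are ignored.

- Given nonnegative edge weights and edge-connectivity requirements between pairs of nodes, a subgraph meeting the requirements can be found in polynomial time. Its weight is at most $2\sum_ew_ey_e$ for any $y\in[0,1]^E$ whose sum over each cut is at least every requirement separated by that cut (Jain (2001)).
- Every bridgeless graph has an integer circulation $f$ with $1\le|f_e|\le5$ on all arcs (Seymour (1981)). It can be found in polynomial time (Younger (1983)).

Adding such circulations with geometrically growing multipliers is a standard device for nowhere-zero flows; see Chandrasekaran, Liu and Ravi (2025).

**Proposition 5** *For a network with $n\ge2$ arcs and rational data for which (2) is feasible, a safe circulation of cost $O(\log n)\,\mathrm{LP}$ can be found in polynomial time.*

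**Proof** Let $x$ be optimal for (2). For $k\in\mathbb Z$, put $\tau_k=11^{k-1}$ and $\mathcal S_k=\{h:\tau_k<p_h\le11^k\}$. Only the nonempty classes are processed. Define

$$
y^k_e=\begin{cases}\min\{1,\,2x_e/\tau_k\}&\text{if }x_e\ge\tau_k/(2n),\\0&\text{otherwise.}\end{cases}
$$

Take a cut containing an arc $h\in\mathcal S_k$. We have $y^k_h=1$. Since $z^h$ is a circulation, the other arcs of the cut have total $x$-value at least $p_h>\tau_k$. Those with $x_e<\tau_k/(2n)$ contribute at most $\tau_k/2$. Hence the other arcs have total $y^k$-value at least 1.

So $y^k$ meets the requirement 2 between the ends of each arc of $\mathcal S_k$. Apply Jain's algorithm, add the arcs of $\mathcal S_k$, and delete all bridges. The result is a bridgeless subgraph containing $\mathcal S_k$, of weight at most $3\sum_ew_ey^k_e$. Let $f^k$ be a circulation with $1\le|f^k_e|\le5$ on this subgraph and zero elsewhere, and put

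$$z=2\sum_k11^kf^k .$$

For $h\in\mathcal S_k$, let $j\ge k$ be the largest index with $f^j_h\ne0$. Then

$$|z_h|\ge2\Big(11^j-5\sum_{i<j}11^i\Big)\ge11^j\ge p_h ,$$

so $z$ is safe. Its cost is at most $330\sum_ew_e\sum_k\tau_ky^k_e$.

Fix an arc $e$. The terms of the inner sum with $\tau_k\le x_e$ add up to at most $1.1\,x_e$. There are at most $1+\log_{11}(2n)$ terms with $x_e<\tau_k\le2nx_e$, and each is at most $2x_e$. The remaining terms vanish. Therefore $w(z)=O(\log n)\sum_ew_ex_e$. □

## 6. Conclusions

Unless P = NP, neither an efficient algorithm nor a tractable formulation can guarantee a constant factor for $L_1$-CTA. The difficulty is present in one additive two-way table with symmetric nonnegative levels and no bounds, so every model containing that case inherits it. For that case, unless NP has quasi-polynomial algorithms, the best polynomial-time factor lies between $(\log n)^{1/3-\varepsilon}$ and $O(\log n)$. We have not determined the exact exponent.

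These are worst-case, asymptotic results, and the constants in the lower bounds are small. The hard tables have protection levels of many different magnitudes, and this is necessary. In the proof of Proposition 5 each nonempty class $\mathcal S_k$ costs $O(\mathrm{LP})$, so the factor is constant when the positive levels span a bounded number of orders of magnitude.
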